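# Lower Bounds for Tracing and Tuning the Regularization Path in Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

$L_1$-regularized approximate linear programming (RALP) computes a value function under a budget on the feature weights. It comes with a homotopy method that traces the solution as the budget grows, and in practice the budget is chosen by comparing the resulting policies. We show that both tasks are hard with one indicator feature per state, uniform state weights, deterministic transitions, two actions, and any fixed rational discount factor. The path can have $2^{\Omega(|\mathcal S|)}$ linear pieces, and the greedy actions along it can list the truth table of any Boolean circuit. If a single constraint is left unsampled, it is NP-hard to tell whether some budget yields a nearly optimal policy or every budget yields almost no return. These examples use rewards with polynomially many bits and exponentially small differences in value. Small differences are unavoidable, because a polynomial grid of budgets approximates the deterministic tabular path wherever it is unique. With stochastic transitions this fails, and tabular RALP with one action is already as hard as general linear programming.

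## 1. Introduction

Approximate linear programming computes a value function for a Markov decision process (MDP) within the span of a set of features (de Farias & Van Roy, 2003). Petrik, Taylor, Parr and Zilberstein (2010) made rich feature sets usable by placing a budget $\psi$ on the $L_1$ norm of the weights. The solution of their program, RALP, is piecewise linear in $\psi$, and they proposed a homotopy method that follows it piece by piece. The method was fast in their experiments, but its only guarantee is finite termination. They also proposed choosing $\psi$ to minimize a convex error bound. Because that bound can be loose, their pendulum and bicycle experiments instead tried several budgets and kept the best policy.

Two improvements suggest themselves: a polynomial bound for the homotopy method, and an efficient rule that finds the budget with the best policy. There is reason to hope for both. Bellman constraints are much more structured than general linear inequalities. Without a budget, the simplex method solves an MDP in strongly polynomial time if the discount factor is fixed (Ye, 2011) or if the transitions are deterministic (Post & Ye, 2015).

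We show that the first improvement is impossible, and that the second is impossible unless P = NP, even when both of these conditions hold. Exponential paths (Gärtner et al., 2012; Mairal & Yu, 2012) and NP-hard tuning (Sharma, 2026) are known in supervised learning, where the difficulty is placed in a specially designed data matrix. Our examples have no such freedom. The features are state indicators, every objective coefficient is the same, and every Bellman constraint reads $v(s)\ge r+\gamma v(s')$. We choose only a directed graph and its rewards.

Section 2 defines the setting. Section 3 bounds the length of the path from below, and Section 4 treats the choice of the budget. Section 5 asks whether the path can at least be approximated, and finds that the answer depends on whether the transitions are deterministic. Section 6 discusses related work. All proofs are in the appendix.

## 2. Framework and Notation

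An MDP has a finite state set $\mathcal S$, a finite action set $\mathcal A$, transition probabilities $P(s'\mid s,a)$, rewards $r(s,a)$, and a discount factor $\gamma$. Throughout, $\gamma\in(0,1)$ is a fixed rational number, and hidden constants may depend on it. The MDP is *deterministic* if every state-action pair has a single successor.

An action is *greedy* for a value function $v$ at $s$ if it maximizes $r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)v(s')$ over $\mathcal A$. A *greedy policy* takes a greedy action at every state. The *return* of a policy is its expected discounted reward from a uniformly random initial state.

Given a set $\bar\Sigma\subseteq\mathcal S\times\mathcal A$ of sampled pairs, let

$$\mathcal K=\Big\{v:\ v(s)\ge r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,v(s')\ \text{ for all }(s,a)\in\bar\Sigma\Big\}.$$

Sampled constraints are exact. Every state will have a sampled action, so $\mathcal K$ has a least element $v^\circ$, the optimal value function of the MDP restricted to $\bar\Sigma$.

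The features are the constant function, whose weight $\kappa$ is not penalized, and the indicators of the states. The indicator of $s$ then has weight $w(s)=v(s)-\kappa$.

**Definition.** *Tabular RALP* with budget $\psi\ge0$ is the linear program

$$\min_{\kappa,\,v}\ \sum_{s}v(s)\qquad\text{s.t.}\qquad v\in\mathcal K,\qquad \|v-\kappa\mathbf 1\|_1\le\psi. \tag{1}$$

Its optimal value is $V(\psi)$. It is *full* if $\bar\Sigma=\mathcal S\times\mathcal A$.

The function $V$ is convex, nonincreasing and piecewise linear. Interpolating between optimal solutions at its breakpoints gives a continuous path of optimal solutions.

Adding a constant to all rewards only shifts $\kappa$ and $v$, and multiplying the rewards by a positive number rescales solutions and budgets together. Neither operation affects greedy actions, so rewards can always be normalized to $[0,1]$.

## 3. Length of the Regularization Path

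In this section we show that the greedy policy can depend on the budget in any way that a small circuit can describe.

**Theorem 1 (Universality).** *Fix $\epsilon\in(0,1)$. From a Boolean circuit $C$ with $m$ inputs, one can construct in polynomial time a deterministic MDP with actions $\{0,1\}$ and rewards in $[0,1]$, and a set $D$ of at least $(1-\epsilon)|\mathcal S|$ states, with the following property. There are budgets $\psi_1<\dots<\psi_{2^m}$ and an enumeration $x_1,\dots,x_{2^m}$ of $\{0,1\}^m$ such that full tabular RALP has a unique solution at $\psi_i$, and its only greedy action at every state of $D$ is $C(x_i)$.*

The mechanism is that the penalty draws every value toward $\kappa$. A state whose value lies above $\kappa$ is pressed down against its own constraints, so it computes a maximum over its successors. A state whose value lies below $\kappa$ is pressed up against the constraints of the states that lead to it, so it computes a *minimum over its predecessors*. The second operation does not occur in the unregularized program. Together the two operations form circuits whose input is $\kappa$, and $\kappa$ falls as the budget grows. The main work is to stop later gates from disturbing earlier ones, although all states have the same weight.

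**Theorem 2 (Path Length).** *For every $m\ge1$ there is a deterministic MDP with two actions, rewards in $[0,1]$ and $O(m)$ states for which the optimal value $V$ of full tabular RALP has at least $2^{m-1}$ linear pieces.*

With two actions, program (1) has $O(|\mathcal S|)$ variables and constraints, and hence $2^{O(|\mathcal S|)}$ bases. The worst-case number of pieces is therefore $2^{\Theta(|\mathcal S|)}$. Because the theorem counts pieces of $V$ itself, it applies to every method that traces the exact path, regardless of its pivoting or tie-breaking rule.

## 4. Choosing the Regularization Coefficient

A long path does not by itself make the budget hard to choose. When the sampling errors are linear in $\psi$, the error bound of Petrik et al. is a positive multiple of $V(\psi)$ plus an affine function of $\psi$. A single linear program minimizes it. We now consider the criterion that matters for control, the return of the greedy policy.

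For full tabular RALP this choice is trivial, since a large budget recovers the optimal value function. Regularization is meant for the case in which constraints are missing. One missing constraint suffices for hardness.

**Theorem 3 (Hardness of Tuning).** *Fix $\epsilon\in(0,1/2)$. The input is a deterministic MDP with two actions and rational rewards in $[0,1]$, written in binary, together with a set $\bar\Sigma$ containing all state-action pairs but one. Let $J^*>0$ be its optimal return. It is NP-hard to distinguish between the following cases for tabular RALP:*

1. *For some budget the solution is unique, and each of its greedy policies has return at least $(1-\epsilon)J^*$.*
2. *For every budget $\psi\ge0$, every greedy policy of every solution has return at most $\epsilon J^*$.*

Unless P = NP, no polynomial-time rule for choosing $\psi$ comes within a constant factor of the best return on the path. This holds even if the rule is given the whole MDP. The budget ranges over all of $[0,\infty)$, so the hardness does not come from restricting the search to an interval.

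## 5. Approximate Paths

The greedy decisions in Theorems 1 and 3 rest on exponentially small differences between values. For deterministic MDPs this is necessary, because the values are monotone and Lipschitz in the budget.

**Proposition 4 (Monotonicity).** *Consider tabular RALP for a deterministic MDP. If $\psi<\psi'$ and $v'$ is optimal at $\psi'$, then some $v$ that is optimal at $\psi$ satisfies*

$$v\ge v'\qquad\text{and}\qquad\|v-v'\|_1\le\frac{3|\mathcal S|}{1-\gamma}\,(\psi'-\psi).$$

With rewards in $[0,1]$, the solution equals $v^\circ$ once $\psi\ge|\mathcal S|/(1-\gamma)$. A grid of $O(|\mathcal S|^2/\delta)$ budgets therefore approximates the value function to within $\delta$ at every budget where it is unique. Notice also that in Theorem 1 the approximation error decreases monotonically at every state along $\psi_1,\dots,\psi_{2^m}$, while the policy follows an arbitrary circuit.

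Stochastic transitions remove this structure, even when there are no decisions to make.

**Theorem 5 (Markov Chains).** *Let $Q(x)=\max_{i\le M}(a_i^{\mathsf T}x+b_i)$ on $\mathbb R^n$, and let $\bar\psi>0$. With polynomially many arithmetic operations, one can construct a one-action MDP with $O(Mn)$ states and rewards in $[0,\bar\psi+2]$ that has the following property. For every $\psi\le\bar\psi$, the optimal weight vectors $w$ of full tabular RALP are exactly those that vanish outside $n$ designated states and equal $-x$ on them, where*

$$x\in\arg\min\{Q(x):\ x\ge0,\ \mathbf 1^{\mathsf T}x=\psi\}.$$

**Corollary 6.** *The following hold for full tabular RALP with one action.*

1. *It has a strongly polynomial algorithm if and only if general linear programming does.*
2. *There are instances with $O(m^2)$ states and rewards in $[0,m+3]$ whose solution is unique for $\psi\in[m,m+1]$, and in which one weight alternates between $0$ and $-1$ at $2^m+1$ equally spaced budgets.*

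Without the budget, the problem in part 1 is a system of linear equations. In part 2, any continuous piecewise linear curve that follows the weights to within $1/3$ needs at least $2^m$ pieces.

## 6. Conclusion and Related Work

An $L_1$ budget removes the algorithmic advantages of a fixed discount factor and deterministic transitions for exact path following and for tuning. A general guarantee for either task must assume more, such as a margin between actions. Our results concern the worst case and do not conflict with the speed observed by Petrik et al. Later analyses of RALP address noise (Taylor & Parr, 2012) and state weights (Taylor et al., 2014). We know of no earlier lower bound for its path or for tuning its budget.

Exponential parametric linear programs go back to Zadeh (1973) and Murty (1980). Gärtner et al. (2013) obtain them with two variables per inequality. Their example uses exponentially varying objective coefficients and inequalities $x_j+\varepsilon x_{j-1}\le1$, neither of which is available in deterministic tabular RALP. The example in Corollary 6(2) adapts such deformed cubes.

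Our folding recursion in Lemma 8 is a version of Zadeh's network, written in terms of node potentials. Using an exponential path to search for the solution of an NP-hard problem follows Disser and Skutella (2019). The lattice comparison in Lemma 7 is due to Topkis (1978). The new step is to realize arbitrary circuits with equally weighted states and a single discount factor, and to control the solution at every budget.

The closest result on tuning is that of Sharma (2026, Theorem 4.4): it is NP-complete to decide whether a Lasso parameter in a given interval attains zero validation loss. Theorem 3 uses no design matrix and no interval, and its gap is nearly the whole optimal return. For unregularized deterministic MDPs, Zhong and Ye (2026) show that policy iteration is not polynomial, using a discount factor that depends on the size of the instance.

Our deterministic examples need rewards with polynomially many bits. We leave open whether the deterministic tabular path can be exponentially long with rewards in $\{0,1\}$.

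## A. Proofs

### A.1. Basic Properties

Define

$$L_\lambda(\kappa,v)=\sum_s v(s)+\lambda\|v-\kappa\mathbf 1\|_1 .$$

By linear programming duality, every budget has a *multiplier* $\lambda\ge0$ such that every solution of (1) minimizes $L_\lambda$ over $\mathbb R\times\mathcal K$. If $\lambda>0$, the budget constraint is tight. If $\lambda=0$, then $v=v^\circ$.

For a deterministic MDP, $\mathcal K$ is closed under the pointwise maximum $\vee$ and the pointwise minimum $\wedge$. We also use the following inequality for real numbers:

$$|a\vee a'-\kappa\vee\kappa'|+|a\wedge a'-\kappa\wedge\kappa'|\le|a-\kappa|+|a'-\kappa'|. \tag{2}$$

**Lemma 7.** *Let the MDP be deterministic.*

*(a) If every sampled reward is at most $(1-\gamma)U$, then every solution of (1) has $v\le U\mathbf 1$.*

*(b) Let $0<\lambda\le\lambda'$ and $\kappa\le\kappa'$. If $v$ minimizes $L_\lambda(\kappa,\cdot)$ and $v'$ minimizes $L_{\lambda'}(\kappa',\cdot)$ over $\mathcal K$, then so do $v\wedge v'$ and $v\vee v'$, respectively.*

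*Proof.* (a) We have $U\mathbf 1\in\mathcal K$. Truncating $v$ and $\kappa$ at $U$ therefore preserves feasibility, and it lowers the objective unless $v\le U\mathbf 1$.

(b) By (2) and $1/\lambda\ge1/\lambda'$,

$$\frac{L_\lambda(\kappa,v\wedge v')}{\lambda}+\frac{L_{\lambda'}(\kappa',v\vee v')}{\lambda'}\le\frac{L_\lambda(\kappa,v)}{\lambda}+\frac{L_{\lambda'}(\kappa',v')}{\lambda'}.$$

Each term on the left is at least the corresponding term on the right, so both are equal to them. ∎

### A.2. Min-Max Circuits

A *min-max circuit* has nodes in layers $1,\dots,J$, each computing a function of $\kappa$.

- Layer 1 consists of the functions $\kappa$ and $0$.
- A node in layer $j+1$ is a maximum of one or two *terms*, or a minimum of two terms. A term is $g+c$, where $g$ is a node in layer $j$ and $c\in[-1,1]$ is rational.
- Each node occurs in at most two terms.
- Layer $J$ consists of two maximum nodes $p$ and $q$.

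Every node is continuous and nondecreasing in $\kappa$. The *output* of the circuit is $u=(p-q)/2$.

**Lemma 8.** *From a Boolean circuit $C$ with $m$ inputs, one can construct in polynomial time a min-max circuit whose nodes lie in $[-2,2]$ for $\kappa\in[0,2]$ and which has the following properties.*

*(a) Let $\kappa_i=1-(i-\frac12)2^{-m}$. For some enumeration $x_1,\dots,x_{2^m}$ of $\{0,1\}^m$, we have $u(\kappa_i)\ge2^{-m-2}$ if $C(x_i)=1$, and $u(\kappa_i)\le-2^{-m-2}$ otherwise.*

*(b) If $C$ is unsatisfiable, then $u\le0$ on $[0,2]$.*

*(c) If $C$ returns its last input, then there are $O(m)$ nodes and $u$ has exactly $2^{m-1}$ zeros in $(0,1)$.*

*Proof.* Represent a function $y$ by the pair of nodes $(\kappa/2+y,\ \kappa/2-y)$. Layer 1 represents $\kappa/2$. Swapping the two nodes negates $y$, and shifting them in opposite directions adds a constant. To represent $\max(y,y')$, take the maximum of the first nodes and the minimum of the second nodes. The minimum is symmetric. We can therefore represent

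$$u_1=\frac\kappa2-\frac14,\qquad u_{j+1}=\max(u_j,-u_j)-2^{-j-2}.$$

All these functions are bounded in absolute value by $3/4$ on $[0,2]$.

By induction, $u_j$ maps each dyadic subinterval of $[0,1]$ of length $2^{1-j}$ affinely onto $[-2^{-j-1},2^{-j-1}]$. It has opposite signs on the two halves of that interval. Hence $(u_1,\dots,u_m)$ takes each sign pattern at exactly one of the points $\kappa_i$. The slopes are $\pm\frac12$ and the zeros are multiples of $2^{-m}$, so $|u_j(\kappa_i)|\ge2^{-m-2}$.

Evaluate $C$ on $u_1,\dots,u_m$, reading NOT as negation, AND as minimum and OR as maximum. Call the result $u$. At every $\kappa$, each intermediate value equals some $\pm u_j$. When no $u_j$ vanishes, $u$ is positive exactly if $C$ accepts the sign pattern. This proves (a), and (b) follows by continuity.

Inserting one-term copy nodes gives the required layering and fan-out at polynomial cost. In (c) we have $u=u_m$, and each step of the recursion takes a constant number of nodes. ∎

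### A.3. The Construction

**Constants.** Set

$$U=\frac7{1-\gamma},\qquad B=\frac2{1-\gamma},\qquad \lambda_0=\frac{3+\gamma}{1-\gamma}.$$

Choose $k$ such that $T=\sum_{i=0}^k\gamma^{-i}>4B$. Put $N=\lceil T/\gamma^2\rceil$ and $E=2+2B+N$. Then choose $h\ge\max(k,3)$ so large that $\eta=\gamma^h$ satisfies

$$\eta E\le\gamma^2,\qquad 4B\eta\le1-\gamma,\qquad \eta U\le\gamma/2. \tag{3}$$

All of these constants depend only on $\gamma$.

**Links and wires.** Each state is *high*, *low* or *neutral*, with baseline $\beta(s)=3$, $-3$ or $0$, respectively. Its *signal* is $\xi(s)=v(s)-\beta(s)$.

A *link* from $s$ to $t$ with offset $c$ is an action that moves from $s$ to $t$ with reward $\beta(s)-\gamma\beta(t)+c$. Its Bellman constraint is

$$\xi(s)\ge\gamma\,\xi(t)+c.$$

Offsets are zero unless stated otherwise. A *wire* of length $\ell$ from a state $s_0$ consists of new high states $s_1,\dots,s_\ell$ and a link from each $s_i$ to $s_{i-1}$. The offset of the wire is placed on the link from $s_1$.

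**States.** Take the circuit of Lemma 8. We create a state for each node, and use the same name for both.

1. *Inputs.* The node $\kappa$ is the root of a complete binary tree of height $h$. The leaves are neutral. The inner vertices are high and link to both children. The node $0$ is a high state that links to itself.
2. *Maximum node in layer $j+1$.* For each term $g+c$, add a wire from $g$ of length $h-1$ and offset $\gamma\eta^jc$. The node is a high state that links to the last state of each of these wires.
3. *Minimum node in layer $j+1$.* For each term $g+c$, add a wire from $g$ of length $h+1$ and offset $\gamma\eta^jc$. The node is a low state $y_0$, and the last state of each wire links to $y_0$. For each of these two last states, add $N$ high *ballast* states that link to it. Also add a *tail* of low states $y_1,\dots,y_k$, with a link from $y_{i-1}$ to $y_i$.
4. *Outputs.* Add wires of length $h$ from $p$ and from $q$, ending in states $o_1$ and $o_0$, respectively. Link $o_0$ to a new neutral state $z$ with offset $-3\gamma/2$. Link the state $o'$ that precedes $o_0$ on its wire to itself, with offset $(1-\gamma)\gamma^{h-1}\eta^Jq(0)$.

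A state with no outgoing link receives a link to itself with offset $-1$. Every state now has one or two actions, and we duplicate the single ones. Let $n_0$ be the number of states so far. It is linear in the size of the min-max circuit.

5. *Decisions.* Add a set $D$ of at least $\lambda_0n_0$ neutral states. At each of them, action 1 leads to $o_1$ with reward $-U-2$. Action 0 leads to $o_0$ with reward $-U-2+\zeta$, where $\zeta=\gamma\eta^{J+1}2^{-m-2}$.

All rewards are at most $7$, so Lemma 7(a) gives $v\le U\mathbf 1$ for every solution. Whenever $v\le U\mathbf 1$, both constraints at a decision state have right-hand side at most $-1$.

**The intended solution.** For $\kappa\in[0,2]$, define $v^\kappa$ as follows. Neutral states have value $\kappa$, and the node $0$ has signal $0$. Treat the remaining states in the order of construction, going up the tree and taking each wire before the node it feeds. A high state takes the least signal allowed by its links to earlier states. A low state takes the greatest signal allowed by the links to it from earlier states.

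By induction on the layers, a node $g$ in layer $j$ has signal $\eta^jg(\kappa)$. Signals in the tree lie in $[0,2]$. The outputs have signals

$$\xi(o_1)=\eta^{J+1}p(\kappa),\qquad \xi(o_0)=\max\big\{\eta^{J+1}q(\kappa),\ \gamma(\kappa-\tfrac32)\big\}. \tag{4}$$

Every other non-neutral state has $|\xi|\le3\eta<\gamma/2$, where for the tails we use $h\ge k$. Thus high states have values above $2$, and low states have values below $0$.

The self-link at $o'$ is satisfied because $q$ is nondecreasing. The remaining self-links and the decision constraints are satisfied by the bounds just given. Hence $v^\kappa\in\mathcal K$. Moreover, $v^\kappa$ is continuous and nondecreasing in $\kappa$, and (4) gives

$$v^\kappa(o_1)-v^\kappa(o_0)\le2\eta^{J+1}u(\kappa),\quad\text{with equality for }\kappa\in[0,1]. \tag{5}$$

### A.4. Optimality of the Intended Solution

**Lemma 9.** *If $\kappa\in[0,2]$ and $\lambda\ge\lambda_0$, then $v^\kappa$ is the unique minimizer of $L_\lambda(\kappa,\cdot)$ over $\mathcal K$.*

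*Proof.* Let $\theta=(\lambda-1)/(\lambda+1)$, so that $(1+\gamma)/2\le\theta<1$. Put $\sigma(s)=1$, $-\theta$ or $0$ for high, low or neutral $s$, respectively. Take $v\in\mathcal K$ and let $\delta=v-v^\kappa$. Since $v^\kappa$ exceeds $\kappa$ at high states and is below $\kappa$ at low states,

$$\frac{L_\lambda(\kappa,v)-L_\lambda(\kappa,v^\kappa)}{\lambda+1}\ \ge\ \sum_s\sigma(s)\delta(s)+\theta\sum_{s\text{ neutral}}|\delta(s)|. \tag{6}$$

For each non-neutral state $s$, we define a residual $e(s)$ from the links that determine $v^\kappa(s)$, choosing one link in case of a tie outside the tree. These links are tight at $v^\kappa$, so feasibility of $v$ fixes the sign of $e(s)$.

| State $s$ | Residual $e(s)$ | Sign |
|---|---|---|
| inner tree vertex with children $t,t'$ | $\delta(s)-\frac\gamma2\delta(t)-\frac\gamma2\delta(t')$ | $\ge0$ |
| the node $0$ | $\delta(s)$ | $\ge0$ |
| other high state, determined by its link to $t$ | $\delta(s)-\gamma\delta(t)$ | $\ge0$ |
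| low state, determined by the link from $t$ | $\delta(s)-\gamma^{-1}\delta(t)$ | $\le0$ |

Write $e(s)=\delta(s)-\sum_t\alpha(s,t)\delta(t)$. Only states $t$ earlier than $s$ occur in this sum. Define the *load* of each state, in reverse order, by

$$f(t)=\sigma(t)+\sum_{s\text{ non-neutral}}\alpha(s,t)f(s).$$

Substitution gives

$$\sum_s\sigma(s)\delta(s)=\sum_{s\text{ non-neutral}}f(s)e(s)+\sum_{s\text{ neutral}}f(s)\delta(s).$$

It suffices to show that $f>0$ at high states, $f<0$ at low states, and $|f|<\theta$ at neutral states. The right side of (6) is then nonnegative. It vanishes only if all residuals vanish and $\delta=0$ at the neutral states, which forces $\delta=0$ everywhere.

We show by backward induction over the layers that all wire states have load at least $1$, and that the first state of each wire has load at most $B$. On the output wires, all loads lie in $[1,1/(1-\gamma)]$. Now consider a node for which the claim holds on the wires starting from it. There are at most two such wires, so together they add between $0$ and $2B$ to its load.

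- A maximum node has load in $[1,1+2B]$. The last state of each wire feeding it has load in $[1,2+2B]$.
- At a minimum node, the tail states have negative loads. The node itself has load in $[-\theta T,-\theta T+2B]\subset[-T,0)$. Each ballast state has load $1$. The last state of each wire feeding the node therefore has load between $1+\gamma N-T/\gamma\ge1$ and $1+N$.

In both cases, the last state of a feeding wire has load in $[1,E]$. Each step back along the wire replaces $f$ by $1+\gamma f$, and the wire has length at least $h-1$. By (3), its first state has load at most $1/(1-\gamma)+\gamma^{h-2}E\le B$. This completes the induction.

The two input nodes have loads in $[1,1+2B]$. Each tree vertex passes a fraction $\gamma/2$ of its load to each child. All loads in the tree are therefore positive, and a leaf has load at most

$$\sum_{i=1}^h\Big(\frac\gamma2\Big)^i+2B\Big(\frac\gamma2\Big)^h<\gamma+\frac{1-\gamma}2\le\theta .$$

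Finally, $z$ has load $0$ or $\gamma<\theta$, and decision states have load $0$. ∎

**Lemma 10.** *Let $(\kappa,v)$ solve (1) with multiplier $\lambda>0$. If $\kappa\ge0$, then $\lambda\ge\lambda_0$. In particular, $v=v^\kappa$ if $\kappa\in[0,2]$.*

*Proof.* Lower $\kappa$ by a small $t>0$. Also lower $v(d)$ by $t$ at each $d\in D$ with $v(d)>-1$. The result is in $\mathcal K$, because the constraints at these states are slack.

The contribution to $L_\lambda$ falls by $t$ at each moved state and by $\lambda t$ at each other decision state. It rises by at most $\lambda t$ at each state outside $D$. Optimality gives $\lambda n_0\ge\min(1,\lambda)|D|$. Since $|D|>n_0$, we get $\lambda>1$, and then $\lambda\ge|D|/n_0\ge\lambda_0$. The last claim follows from Lemma 9. ∎

### A.5. Path Length and Tuning

**Proof of Theorem 1.** Take $|D|=\lceil\max(\lambda_0,1/\epsilon)\rceil\,n_0$, and let $\psi^\circ=\min_\kappa\|v^\circ-\kappa\mathbf 1\|_1$. Every budget below $\psi^\circ$ has a positive multiplier.

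At $\psi=0$, the constraint at the node $0$ forces $\kappa\ge3$. At $\psi=\psi^\circ$, the solution is $v^\circ$ and $\kappa$ is a median of its values. The decision states form a majority and share a value of at most $-1$, so $\kappa\le-1$.

A continuous path of solutions therefore attains every $\kappa\in(0,1)$ at some budget below $\psi^\circ$. By Lemma 10, the solution there is $v^\kappa$. The budget constraint is tight, so this budget is $\psi(\kappa)=\|v^\kappa-\kappa\mathbf 1\|_1$.

The objective $\sum_sv^\kappa(s)$ is strictly increasing in $\kappa$. Since $V$ is nonincreasing, $\psi(\kappa)$ is strictly decreasing.

The solution at $\psi(\kappa)$ is also unique. By Lemma 10, any nearby solution has the form $(\kappa',v^{\kappa'})$. It has the same objective value, so $\kappa'=\kappa$. The solution set is convex, so it is a single point.

Put $\psi_i=\psi(\kappa_i)$. By (5), the advantage of action 1 over action 0 at a decision state is

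$$2\gamma\eta^{J+1}u(\kappa_i)-\zeta .$$

By Lemma 8(a), this is positive if $C(x_i)=1$ and negative otherwise. All rewards have polynomial bit length. Normalizing them to $[0,1]$ completes the proof. ∎

**Proof of Theorem 2.** Use the circuit of Lemma 8(c) and $\epsilon=1/2$, which gives $O(m)$ states. The budgets $\psi(\kappa)$ with $\kappa\in(0,1)$ form an interval on which the solution is unique. By (5), $v(o_1)-v(o_0)$ has exactly $2^{m-1}$ zeros on this interval.

On any subinterval where $V$ is affine, interpolated solutions are optimal, so the unique solution is affine as well. Such a subinterval contains at most one of the zeros. ∎

**Proof of Theorem 3.** We reduce from circuit satisfiability. We first show that if $C$ is unsatisfiable, then every solution $(\kappa,v)$ at every budget satisfies

$$v(o_1)\le v(o_0). \tag{7}$$

Let $\lambda$ be the multiplier. Here $v^0$ and $v^2$ denote $v^\kappa$ at $\kappa=0$ and $\kappa=2$.

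*Case 1: $\lambda=0$ or $\kappa<0$.* If $\lambda=0$, then $v$ is the least element of $\mathcal K$, so $v\le v^0$. Otherwise, apply Lemma 7(b) with $\kappa'=0$ and $\lambda'=\max(\lambda,\lambda_0)$. Uniqueness in Lemma 9 gives $v\vee v^0=v^0$, so again $v\le v^0$. The self-link at $o'$ and the link from $o_0$ to $o'$ give $v(o_0)\ge v^0(o_0)$. By (5) and Lemma 8(b),

$$v(o_1)\le v^0(o_1)\le v^0(o_0)\le v(o_0).$$

*Case 2: $\lambda>0$ and $0\le\kappa\le2$.* Lemma 10 gives $v=v^\kappa$, and (7) follows from (5) and Lemma 8(b).

*Case 3: $\lambda>0$ and $\kappa>2$.* Lemma 10 gives $\lambda\ge\lambda_0$. Lemmas 7(b) and 9 then give $v\ge v^2$. In particular, $v(o_0)\ge3+\gamma/2$ and all decision constraints are slack. Only decision states lead to $o_0$, so raising $v(o_0)$ slightly is feasible. Since $\lambda>1$, this would lower $L_\lambda$ if $v(o_0)<\kappa$. Hence

$$v(o_0)\ge\max\{\kappa,\ 3+\gamma/2\}.$$

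Let $s_1,\dots,s_h=o_1$ be the wire from $s_0=p$. Lowering $v(s_i)$ is feasible unless its own link is tight, and it lowers $L_\lambda$ if $v(s_i)>\kappa$. Therefore

$$v(s_i)\le\max\{\kappa,\ 3+\gamma(v(s_{i-1})-3)\}.$$

We have $v(s_0)\le U$ and $3+\gamma(\kappa-3)\le\max\{\kappa,3\}$. Induction gives $v(s_i)\le\max\{\kappa,\ 3+\gamma^iU\}$. Taking $i=h$ and using (3) proves (7).

We now complete the instance. Let $\epsilon'=\epsilon\gamma/4$, which we may take to be rational by decreasing $\epsilon$. Choose $D$ so that $|D|\ge(1-\epsilon')|\mathcal S|$, and normalize the rewards to $[0,\epsilon']$. Replace the duplicate action at $o_1$ by a self-loop with reward $1$, and let this be the only unsampled pair. The replacement does not change program (1).

The new action is always the only greedy action at $o_1$. Indeed, Lemma 7(a) gives $(1-\gamma)v(o_1)\le\epsilon'<1$. Thus $1+\gamma v(o_1)>v(o_1)$, while the sampled action has one-step value at most $v(o_1)$.

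Apart from $o_1$ itself, only decision states can reach $o_1$. Multiplying returns by $1-\gamma$, we obtain the following bounds.

- Every policy earns at most $\gamma+2\epsilon'$.
- A policy that takes action 1 on $D$ and the self-loop at $o_1$ earns at least $(1-\epsilon')\gamma$. Its return is therefore at least $(1-\epsilon)J^*$.
- A policy that takes action 0 on $D$ earns at most $2\epsilon'$. Since $(1-\gamma)J^*\ge(1-\epsilon')\gamma$, its return is at most $\epsilon J^*$.

If $C$ is satisfiable, the proof of Theorem 1 gives a budget with a unique solution whose only greedy action on $D$ is 1. If $C$ is unsatisfiable, then (7) and $\zeta>0$ make action 0 the only greedy action on $D$, for every solution at every budget. ∎

### A.6. Approximate Paths

**Proof of Proposition 4.** Let $R(v)=\min_\kappa\|v-\kappa\mathbf 1\|_1$. This function is convex, and (2) gives $R(v\vee v')+R(v\wedge v')\le R(v)+R(v')$.

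Let $v$ be any solution at $\psi$. Put $d=V(\psi)-V(\psi')\ge0$ and $\Delta=\sum_s\max\{v'(s)-v(s),0\}$. If $\Delta=0$, then $v\ge v'$. Otherwise, set $\alpha=d/(d+\Delta)$ and

$$y=(1-\alpha)v'+\alpha(v\vee v'),\qquad y'=(1-\alpha)v+\alpha(v\wedge v').$$

Both vectors lie in $\mathcal K$. Their coordinate sums are $V(\psi)$ and $V(\psi')$, respectively, and $R(y)+R(y')\le\psi+\psi'$.

Suppose that $R(y)>\psi$. Then $y'$ is optimal at $\psi'$ with a slack budget, so it minimizes the objective over all of $\mathcal K$. This gives $v'=v^\circ\le v$, contradicting $\Delta>0$. Hence $y$ is optimal at $\psi$, and $y\ge v'$.

In either case we have a solution at $\psi$ that dominates $v'$, and its $L_1$ distance from $v'$ is $d$. To bound $d$, multiply the indicator weights of $v'$ by $\psi/\psi'$. This changes $v'$ by at most $\psi'-\psi$ in $L_1$ norm. Adding the constant $2(\psi'-\psi)/(1-\gamma)$ restores all Bellman constraints. The result is feasible at $\psi$, so $d\le3|\mathcal S|(\psi'-\psi)/(1-\gamma)$. ∎

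**Proof of Theorem 5.** Let $A\ge1$ bound all $|a_{ij}|$ and $|b_i|$, and put $W=n(2n+3)A$. Define a row-stochastic matrix $G$ with columns $0,\dots,n$, and rewards $r_i$, by

$$G_{i0}=\frac{nA+\sum_ja_{ij}}W,\qquad G_{ij}=\frac{(2n+2)A-a_{ij}}W\quad(j\ge1),\qquad r_i=\bar\psi+1+\frac{\gamma b_i}W .$$

The MDP has one absorbing state with reward $0$ for each column. For each row $i$, it has $H=\lfloor(n+1)/\gamma\rfloor+1$ states with reward $r_i$ and transition probabilities $G_i$. The designated states are the columns $1,\dots,n$.

Let

$$\tau=\min\Big\{\max_i\,(r_i-\gamma G_ix):\ x\in\mathbb R^{n+1},\ x\ge0,\ \mathbf 1^{\mathsf T}x=\psi\Big\}.$$

Every minimizer has $x_0=0$, because $G_{i0}<G_{i1}$ for all $i$. When $x_0=0$, the function being minimized is $\gamma Q(x)/W$ plus a constant. Its minimizers are therefore those in the statement.

By the minimax theorem, there is a distribution $\pi$ on the rows with

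$$\tau=\pi^{\mathsf T}r-\gamma\mu\psi,\qquad \mu=\max_j(\pi^{\mathsf T}G)_j\ge\frac1{n+1}.$$

Split any feasible weight vector into its parts $w_{\rm row}$ and $w_{\rm col}$. The constraint at a copy $s$ of row $i$ is

$$(1-\gamma)\kappa\ge r_i-w(s)+\gamma G_iw_{\rm col}.$$

Averaging these constraints with weights $\pi_i/H$ gives

$$(1-\gamma)\kappa\ \ge\ \pi^{\mathsf T}r-\frac{\|w_{\rm row}\|_1}H-\gamma\mu\|w_{\rm col}\|_1\ \ge\ \tau .$$

Since $1/H<\gamma\mu$, equality requires $w_{\rm row}=0$. We also have $\sum_sw(s)\ge-\psi$, with equality only if $w\le0$ and $\|w\|_1=\psi$. The objective of (1) is $|\mathcal S|\kappa+\sum_sw(s)$.

Both lower bounds are attained by $\kappa=\tau/(1-\gamma)$, $w_{\rm row}=0$ and $w_{\rm col}=-x$, for any minimizer $x$. This point satisfies the column constraints $\kappa-x_j\ge0$, because $\tau\ge\bar\psi-\gamma\psi\ge(1-\gamma)\psi$. It is therefore optimal. Conversely, every optimal solution attains both lower bounds, and its row constraints then show that $-w_{\rm col}$ is a minimizer. ∎

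**Proof of Corollary 6.** For part 1, take $\psi=\bar\psi=1$ and $b=0$ in Theorem 5. The solution of RALP gives an optimal strategy in an arbitrary zero-sum matrix game. Linear programming reduces to solving such games in strongly polynomial time (Adler, 2013). The converse holds because RALP is a linear program of polynomial size.

For part 2, let $\Lambda(t)=\min(2t,2-2t)$. Use variables $x_1,\dots,x_{m+1}$, and let $x_0$ abbreviate $\sum_{j=1}^{m+1}x_j-m$. Put

$$e_j=x_j-\Lambda(x_{j-1}),\qquad Q(x)=\max\{0,e_1,\dots,e_m\}-\sum_{j=1}^m8^{-j}x_j .$$

Then $Q$ is a maximum of $2m+1$ affine functions.

For $\psi\in[m,m+1]$, there is exactly one feasible point $x^*$ with $e_1=\dots=e_m=0$. It has $x^*_m=\Lambda^m(\psi-m)$, where $\Lambda^m$ is the $m$-fold iterate. Since $\Lambda$ is 2-Lipschitz, every feasible $x$ satisfies $|x_j-x_j^*-e_j|\le\sum_{i<j}2^{j-i}|e_i|$ for $j\le m$. Therefore

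$$Q(x)-Q(x^*)\ \ge\ \max\{0,e_1,\dots,e_m\}-\sum_{j=1}^m8^{-j}\Big(e_j+\frac{|e_j|}3\Big).$$

The right side is positive unless all $e_j$ vanish, so $x^*$ is the unique minimizer. The iterate $\Lambda^m$ alternates between $0$ and $1$ at the multiples of $2^{-m}$ in $[0,1]$. Theorem 5 with $\bar\psi=m+1$ completes the proof. ∎
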